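\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hmin}{h_{\min}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\title{Stokes and Darcy stability do not imply uniform stability
  for the time-dependent Stokes equations on graded meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  One implicit time step for the Stokes equations lies between a steady
  Stokes problem and a Darcy problem. We ask whether a discretization that
  is inf-sup stable in both limits is uniformly stable in between, as
  robustness of the Cahouet--Chabard preconditioner requires. For a general
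  class of pairs with conforming velocities, on shape-regular simplicial
  meshes of a fixed Lipschitz polytope, stability in the two limits bounds
  the preconditioned condition number by $Ch/\hmin$, the ratio of the
  largest to the smallest cell size. The exponent cannot be lowered. For
  every $\varepsilon\in(0,1)$ we construct a shape-regular family of meshes
  of the unit square on which the continuous
  $\mathbb{P}_1$--$\mathbb{P}_1$ pair is uniformly stable in both limits,
  while the condition number is at least $c(h/\hmin)^{1-\varepsilon}$ for an
  intermediate time step. We also show, for any finite-dimensional pair,
  that stability for all time steps is equivalent, with the same constant,
  to the existence of one right inverse of the discrete divergence that is
  bounded in both limits. Finally, we verify that a pressure-robust
  hybridizable discontinuous Galerkin method with a fixed, sufficiently
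  large penalty keeps its uniform stability on all shape-regular meshes.
\end{abstract}

\section{Introduction}
\label{s:intro}

Implicit time stepping for viscous incompressible flow leads to the problem
\begin{equation}
  \label{eq:pde}
  \tau u-\nu\Delta u+\nabla p=f,\qquad \nabla\cdot u=0
  \quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where $\nu$ is the viscosity and $1/\tau$ the time step. Its character is
determined by the length $\ell:=(\nu/\tau)^{1/2}$. It becomes a steady Stokes
problem as $\ell\to\infty$ and a Darcy problem as $\ell\to0$. The pressure
preconditioner of Cahouet and Chabard \cite{CC} is the sum of the
preconditioners for these two limits. Its robustness rests on a lower bound,
uniform in $\ell$ and in the mesh, for an inf-sup constant $\beta(\ell)$ in
which the velocity has an intersection norm and the pressure a sum norm.

Such bounds were first obtained using the regularity that is available on
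convex domains \cite{BP,MW,OPR}. Mardal, Sch\"oberl and Winther \cite{MSW}
treated Lipschitz domains. They showed that it suffices to have a Fortin
operator that is bounded in both $L^2$ and $H^1$, and constructed one for the
Mini and Taylor--Hood elements; see also \cite{DST}. Guzm\'an, Salgado and
Sayas \cite{GSS} related the two limiting inf-sup conditions to each other
under quasi-uniformity and regularity assumptions. Similar sum norms are now
used in geometry-robust preconditioning \cite{SKKM,XXG}, and in \cite{XXG}
their transfer to the discrete level is a hypothesis.

Henr\'iquez, Lee and Rhebergen \cite{HLR} recently proved the uniform bound
for a hybridizable discontinuous Galerkin (HDG) method on quasi-uniform
meshes, and used it to precondition the statically condensed system. Both
limiting inf-sup conditions were already known for this method. In the remark
following their Theorem~2 they explain that interpolation theory does not
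supply the intermediate bound, because the divergence has a kernel. This
rules out one method of proof, and it raises the following question.
\emph{Can a finite element pair be stable for the Stokes problem and for the
Darcy problem, and yet be unstable for a time step in between? If so, by how
much?} To our knowledge no such pair has been exhibited.

We answer this question with three main results. The first
(Theorem~\ref{thm:criterion}) identifies what the two limits fail to provide.
Each limit gives a bounded right inverse of the discrete divergence, and
uniform stability holds exactly when the same right inverse can be used in
both. For continuous pressures the sufficient condition of \cite{MSW} is
therefore also necessary. The second (Theorem~\ref{thm:lower}) concerns the
pairs described in Section~\ref{s:discrete}, on shape-regular meshes of a fixed
Lipschitz polytope. If the cell sizes lie between $\hmin$ and $h$, then
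stability in the two limits gives
\begin{equation}
  \label{eq:envelope}
  \beta(\ell)\ge c\,\min\Big\{1,\ \frac{\ell}{h}+\frac{\hmin}{\ell}\Big\}.
\end{equation}
The third (Theorem~\ref{thm:example}) shows that stability can be lost, and
that \eqref{eq:envelope} is sharp up to an arbitrarily small change of
exponent throughout the range $\hmin\le\ell\le h$. The example is the
unstabilized $\mathbb{P}_1$--$\mathbb{P}_1$ pair on special graded meshes of
the unit square. As a complement we show that the HDG method of \cite{HLR}
is not affected, so that its quasi-uniformity assumption can be dropped
(Theorem~\ref{thm:hdg}).

That subspaces and quotients can interpolate badly is classical
\cite{Janson}. The weighted recurrence behind our example resembles the
mechanism studied by Ivanov and Kalton \cite{IK}. A competition between mesh
grading and a discrete decay rate also governs the stability of the $L^2$
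projection \cite{CT}. What is new here is the realization of this mechanism
by a standard velocity--pressure pair, at an essentially optimal rate.

Section~\ref{s:framework} contains the abstract criterion and
Section~\ref{s:discrete} the finite element setting. The lower bound is proved
in Section~\ref{s:lower} and the example is constructed in
Section~\ref{s:example}. Section~\ref{s:hdg} treats the HDG method, and
Section~\ref{s:conclusions} concludes.

\section{General framework}
\label{s:framework}

\subsection{Inf-sup constants and the Cahouet--Chabard preconditioner}

Let $V$ and $Q\ne\{0\}$ be finite-dimensional real spaces, let $b$ be a
bilinear form on $V\times Q$, and let $B:V\to Q^*$ be the associated operator.
Let $V$ carry a seminorm $\|\cdot\|_0$ and a norm $\|\cdot\|_1$, and let $Q$
carry norms $|\cdot|_0$ and $|\cdot|_1$. We assume that they are induced by
symmetric bilinear forms, with matrices $A_0$, $A_1$, $P^s$ and $P^d$,
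respectively. For $\ell>0$ set
\begin{equation*}
  \|v\|_{(\ell)}^2:=\|v\|_0^2+\ell^2\|v\|_1^2,\qquad
  |q|_{(\ell)}^2:=\min_{q=q_0+q_1}\big(\ell^{-2}|q_0|_0^2+|q_1|_1^2\big).
\end{equation*}
The Darcy, Stokes and time-dependent inf-sup constants are
\begin{equation*}
  \beta_D:=\inf_q\sup_v\frac{b(v,q)}{\|v\|_0|q|_1},\qquad
  \beta_S:=\inf_q\sup_v\frac{b(v,q)}{\|v\|_1|q|_0},\qquad
  \beta(\ell):=\inf_q\sup_v\frac{b(v,q)}{\|v\|_{(\ell)}|q|_{(\ell)}},
\end{equation*}
where vanishing denominators are excluded. Denote by $|\cdot|_D$ and
$|\cdot|_S$ the norms on $Q^*$ dual to $|\cdot|_1$ and $|\cdot|_0$. The norm
dual to $|\cdot|_{(\ell)}$ is $(|g|_D^2+\ell^2|g|_S^2)^{1/2}$. Hence
$\beta(\ell)\ge\beta>0$ if and only if for every $g\in Q^*$ there is a
$v\in V$ with
\begin{equation}
  \label{eq:lift}
  Bv=g,\qquad
  \|v\|_0^2+\ell^2\|v\|_1^2\le\beta^{-2}\big(|g|_D^2+\ell^2|g|_S^2\big).
\end{equation}

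With the Cahouet--Chabard preconditioner, the pressure Schur complement
becomes
\begin{equation}
  \label{eq:cc}
  \big(\nu(P^s)^{-1}+\tau(P^d)^{-1}\big)\,B(\tau A_0+\nu A_1)^{-1}B^T.
\end{equation}
For $\ell^2=\nu/\tau$ its smallest eigenvalue is $\beta(\ell)^2$, and its
largest is the squared norm of $b$ with respect to $\|\cdot\|_{(\ell)}$ and
$|\cdot|_{(\ell)}$. We write $\kappa(\ell)$ for the ratio of the largest to
the smallest eigenvalue. If
\begin{equation}
  \label{eq:bounded}
  |b(v,q)|\le c_b\min\{\|v\|_0|q|_1,\ \|v\|_1|q|_0\}
  \qquad\forall v\in V,\ q\in Q,
\end{equation}
then $\kappa(\ell)\le c_b^2/\beta(\ell)^2$.

\subsection{An exact criterion for uniform stability}

In \eqref{eq:lift} the velocity may depend on $\ell$. The following theorem
shows that this freedom gains nothing in the worst case.

\begin{theorem}[A common right inverse]
  \label{thm:criterion}
  Let $\beta>0$. Then $\beta(\ell)\ge\beta$ for all $\ell>0$ if and only if
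  there is a linear map $\mathcal{R}:Q^*\to V$ with $B\mathcal{R}=I$ and
  \begin{equation}
    \label{eq:common}
    \|\mathcal{R}g\|_0\le\beta^{-1}|g|_D,\qquad
    \|\mathcal{R}g\|_1\le\beta^{-1}|g|_S\qquad\forall g\in Q^*.
  \end{equation}
\end{theorem}

\begin{proof}
  Clearly \eqref{eq:common} implies \eqref{eq:lift} for all $\ell$. For the
  converse, identify $Q^*$ with $\mathbb{R}^n$ and let $G_0$ and $G_1$ be the
  matrices of $\beta^{-2}|\cdot|_D^2$ and $\beta^{-2}|\cdot|_S^2$. Let
  $\mathcal{C}$ be the set of pairs $(C_0,C_1)$ of symmetric matrices such
  that, for some right inverse $\mathcal{R}$ of $B$, both matrices
  $C_i-\mathcal{R}^TA_i\mathcal{R}$ are positive definite. This set is open
  and nonempty. It is convex because the right inverses form an affine space
  and $\mathcal{R}\mapsto\|\mathcal{R}g\|_i^2$ is convex for each $g$.

  Suppose that $(1+\delta)(G_0,G_1)\notin\mathcal{C}$ for some $\delta>0$.
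  By separation there is a nonzero pair $(X_0,X_1)$ of symmetric matrices
  with $\sum_i\tr(X_iC_i)\ge(1+\delta)\sum_i\tr(X_iG_i)$ on $\mathcal{C}$.
  Adding positive semidefinite matrices preserves $\mathcal{C}$, so both
  $X_i$ are positive semidefinite, and $\sum_i\tr(X_iG_i)>0$. Let $C_i$
  decrease to $\mathcal{R}^TA_i\mathcal{R}$, and then add a small multiple of
  the identity to each $X_i$. This does not decrease the left side, and we
  obtain positive definite $X_0,X_1$ with
  \begin{equation}
    \label{eq:separation}
    \sum_{i=0}^1\tr(X_i\mathcal{R}^TA_i\mathcal{R})>\sum_{i=0}^1\tr(X_iG_i)
    \qquad\text{for every right inverse }\mathcal{R}.
  \end{equation}
  Let $f_j$ be orthonormal eigenvectors of $X_0^{-1/2}X_1X_0^{-1/2}$, with
  eigenvalues $\ell_j^2>0$. The vectors $g_j:=X_0^{1/2}f_j$ form a basis, and
  $X_0=\sum_jg_jg_j^T$, $X_1=\sum_j\ell_j^2g_jg_j^T$. Define $\mathcal{R}g_j$
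  to be a velocity satisfying \eqref{eq:lift} with $g=g_j$ and $\ell=\ell_j$.
  Then $\mathcal{R}$ is a right inverse, and the sum of these inequalities
  over $j$ contradicts \eqref{eq:separation}.

  Thus for each $\delta>0$ some right inverse satisfies \eqref{eq:common}
  with an extra factor $(1+\delta)^{1/2}$. These maps are bounded as
  $\delta\to0$, since $\|\cdot\|_1$ is a norm, and any limit point satisfies
  \eqref{eq:common}.
\end{proof}

\begin{remark}
  Separation arguments of this kind are standard in Pick interpolation
  \cite{AM}. The statement is close in spirit to Ameur's theorem that a
  $K$-functional inequality between two vectors in Hilbert couples is realized
  by one contraction \cite{Ameur}. We do not know a reference for the form
  above.
\end{remark}

\section{Discretization of the time-dependent Stokes equations}
\label{s:discrete}

Let $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$, be a bounded connected
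Lipschitz polytope, and let $\mathcal{T}_h$ be a conforming shape-regular
simplicial mesh. We write $h_K$ for the diameter of a cell, $\omega_K$ for the
union of the cells that touch $K$, $h:=\max_Kh_K$ and $\hmin:=\min_Kh_K$. The
$L^2$ norm is $\|\cdot\|$, or $\|\cdot\|_E$ on a set $E$. Unless stated
otherwise, the constants in $\lesssim$ and $\simeq$ depend only on $\Omega$,
the shape regularity and the polynomial degrees.

In Sections~\ref{s:discrete}--\ref{s:example} we discretize \eqref{eq:pde}
with the following spaces.
\begin{itemize}
\item $V_h\subset[H_0^1(\Omega)]^d$ is any space of piecewise polynomials of
  degree at most $k$ that contains all piecewise linear fields in
  $[H_0^1(\Omega)]^d$.
\item $Q_h$ is the space of all continuous piecewise polynomials of degree
  $k'\ge1$, or of all discontinuous ones of degree $k'\ge0$, taken modulo
  constants.
\end{itemize}
This includes the Taylor--Hood, Mini, Scott--Vogelius and equal-order pairs. We
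set $b(v,q):=-(q,\nabla\cdot v)$, $\|v\|_0:=\|v\|$,
$\|v\|_1:=\|\nabla v\|$, and
\begin{equation*}
  |q|_0:=\min_{c\in\mathbb{R}}\|q-c\|,\qquad
  |q|_1^2:=\sum_K\|\nabla q\|_K^2+\sum_Fh_F^{-1}\|[q]\|_F^2,
\end{equation*}
where $[q]$ is the jump across an interior face $F$ of diameter $h_F$.
Integration by parts and a discrete trace inequality give \eqref{eq:bounded}
with $c_b\lesssim1$. We use $\|\cdot\|_{(\ell)}$ on all of
$[H_0^1(\Omega)]^d$.

We need three known operators. The first is a projection $\pi_h$ onto the
pressure space, before constants are factored out, with
\begin{equation}
  \label{eq:pi}
  \|\pi_hr\|\lesssim\|r\|,\qquad
  |\pi_hr|_1+h^{-1}\|r-\pi_hr\|\lesssim\|\nabla r\|.
\end{equation}
One may take the $L^2$ projection for discontinuous pressures, and the
Scott--Zhang projection \cite{SZ} with moments on cells for continuous ones.
The second is the piecewise linear Scott--Zhang operator $I_h$, with moments on
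cells at interior vertices and zero values at boundary vertices. For
$u\in[H_0^1(\Omega)]^d$ and $z\in[H_0^2(\Omega)]^d$ it satisfies
\begin{equation}
  \label{eq:Ih}
  \|u-I_hu\|_K\lesssim\min\{\|u\|_{\omega_K},h_K\|\nabla u\|_{\omega_K}\},\quad
  \|\nabla I_hu\|\lesssim\|\nabla u\|,\quad
  \|z-I_hz\|_{(h)}\lesssim h^2\|\nabla^2z\|.
\end{equation}
The third is the Bogovski\u{\i} operator
$\mathcal{B}:L_0^2(\Omega)\to[H_0^1(\Omega)]^d$, a linear right inverse of the
divergence on functions of zero mean. By \cite{GHH} it maps
$H_0^1(\Omega)\cap L_0^2(\Omega)$ into $[H_0^2(\Omega)]^d$, and
\begin{equation}
  \label{eq:bog}
  \|\mathcal{B}f\|\lesssim\|f\|_{-1}:=\sup_{r\in H^1(\Omega)}
  \frac{(f,r)}{\|\nabla r\|},\qquad
  \|\nabla\mathcal{B}f\|\lesssim\|f\|,\qquad
  \|\nabla^2\mathcal{B}f\|\lesssim\|\nabla f\|,
\end{equation}
the last bound being for $f\in H_0^1(\Omega)\cap L_0^2(\Omega)$. Note that the
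test functions $r$ satisfy no boundary condition.

The next lemma is the argument of \cite{MSW}.

\begin{lemma}[Continuous lifting]
  \label{lem:continuous}
  For each $g\in Q_h^*$ there is a $u\in[H_0^1(\Omega)]^d$ with $b(u,q)=g(q)$
  for all $q\in Q_h$, $\|u\|\lesssim|g|_D$ and $\|\nabla u\|\lesssim|g|_S$.
\end{lemma}

\begin{proof}
  Define $f\in L_0^2(\Omega)$ by $(f,r)=g(\pi_hr)$. By \eqref{eq:pi},
  $\|f\|\lesssim|g|_S$ and $\|f\|_{-1}\lesssim|g|_D$. Take $u=-\mathcal{B}f$.
\end{proof}

A \emph{Fortin operator} is a linear map $\Pi_h:[H_0^1(\Omega)]^d\to V_h$ with
$b(u-\Pi_hu,q)=0$ for all $u$ and all $q\in Q_h$.

\begin{corollary}
  \label{cor:fortin}
  For continuous pressures, $\beta(\ell)$ is bounded below uniformly in
  $\ell$ over a shape-regular family of meshes if and only if there are
  Fortin operators that are uniformly bounded in both $L^2$ and $H_0^1$.
\end{corollary}

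\begin{proof}
  Given such operators, apply them to the field in Lemma~\ref{lem:continuous}
  to obtain \eqref{eq:lift}. Conversely, $g:=b(u,\cdot)$ satisfies
  $|g|_D\le\|u\|$ and $|g|_S\le\|\nabla\cdot u\|\le\|\nabla u\|$. Set
  $\Pi_hu:=\mathcal{R}g$, with $\mathcal{R}$ from Theorem~\ref{thm:criterion}.
\end{proof}

\section{What stability in the two limits implies}
\label{s:lower}

\begin{theorem}[Lower bound]
  \label{thm:lower}
  Let $(V_h,Q_h)$ be as in Section~\ref{s:discrete} and let $\beta_0>0$.
  The following hold for all $\ell>0$, with constants that may also depend on
  $\beta_0$.
  \begin{itemize}
  \item[\rm(i)] If $\beta_S\ge\beta_0$, then
    $\beta(\ell)\gtrsim\min\{1,\ell/h\}$.
  \item[\rm(ii)] If $\beta_D\ge\beta_0$, then
    $\beta(\ell)\gtrsim\min\{1,\hmin/\ell\}$.
  \end{itemize}
  If both assumptions hold, then so does \eqref{eq:envelope}, and
  $\kappa(\ell)\lesssim h/\hmin$.
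\end{theorem}

On quasi-uniform meshes the two limits therefore suffice, whether or not the
domain is convex. The proof rests on the following lemma, which replaces the
usual duality argument by a contraction.

\begin{lemma}
  \label{lem:scaleh}
  Let $\beta_S\ge\beta_0$. For each $u\in[H_0^1(\Omega)]^d$ there is a
  $v\in V_h$ with $b(u-v,q)=0$ for all $q\in Q_h$ and
  $\|v\|_{(h)}\lesssim\|u\|_{(h)}$. The constant may depend on $\beta_0$.
\end{lemma}

\begin{proof}
  Assume $\|u\|_{(h)}=1$.

  \textbf{Step 1.} Stokes stability gives $w\in V_h$ with $b(u-w,q)=0$ on
  $Q_h$ and $\|\nabla w\|\lesssim h^{-1}$. For $r\in H^1(\Omega)$,
  \begin{equation*}
    (\nabla\cdot w,r)=(\nabla\cdot(w-u),r-\pi_hr)-(u,\nabla r)
    \lesssim\|\nabla r\|,
  \end{equation*}
  so $\|\nabla\cdot w\|_{-1}\lesssim1$.

  \textbf{Step 2.} We reduce the $L^2$ norm of $w$ by subtracting a smooth
  divergence-free field. Let $t=Lh$, with $L\ge1$ to be chosen. Multiply $w$
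  by a $t^{-1}$-Lipschitz cutoff that is $0$ within distance $2t$ of
  $\partial\Omega$ and $1$ beyond distance $3t$, and mollify with radius $t$.
  By Hardy's inequality the result $w_t\in[C_c^\infty(\Omega)]^d$ satisfies
  \begin{equation*}
    t^{-1}\|w-w_t\|+\|\nabla w_t\|+t\|\nabla^2w_t\|\lesssim\|\nabla w\|
    \lesssim h^{-1}.
  \end{equation*}
  Hence
  $\|\nabla\cdot w_t\|_{-1}\le\|\nabla\cdot w\|_{-1}+\|w-w_t\|\lesssim L$.
  The field $z:=w_t-\mathcal{B}(\nabla\cdot w_t)\in[H_0^2(\Omega)]^d$ is
  divergence-free, and \eqref{eq:bog} gives
  \begin{equation*}
    \|w-z\|_{(h)}\lesssim L,\qquad h^2\|\nabla^2z\|\lesssim L^{-1},
  \end{equation*}
  with constants independent of $L$.

  \textbf{Step 3.} Put $v':=w-I_hz\in V_h$ and $u':=I_hz-z$. Since
  $v'+u'=w-z$, we have $b(u,q)=b(v',q)+b(u',q)$ on $Q_h$. By \eqref{eq:Ih},
  $\|u'\|_{(h)}\lesssim L^{-1}$ and $\|v'\|_{(h)}\lesssim L$. Fix $L$ so large
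  that $\|u'\|_{(h)}\le1/2$. Repeating the construction with $u'$ in place of
  $u$, and summing the resulting geometric series, gives $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  We verify \eqref{eq:lift}. Given $g$, take $u$ from
  Lemma~\ref{lem:continuous}. If $\ell\le h$, the field of
  Lemma~\ref{lem:scaleh} satisfies
  $\|v\|_{(\ell)}\le\|v\|_{(h)}\lesssim\|u\|_{(h)}\le(h/\ell)\|u\|_{(\ell)}$.
  If $\ell>h$, apply that lemma to $u-I_hu$ and add $I_hu$ to the result.
  This gives $v$ with $Bv=g$ and $\|v-u\|_{(h)}\lesssim h\|\nabla u\|$, so
  that $\|v-u\|_{(\ell)}\lesssim\ell\|\nabla u\|$. This proves (i).

  For (ii), choose $v$ with $Bv=g$ and $\|v\|\le\beta_0^{-1}|g|_D$, and use
  the inverse inequality $\|v\|_{(\ell)}\lesssim(1+\ell/\hmin)\|v\|$. The last
  assertions follow by taking the larger of the two bounds and using
  $\ell/h+\hmin/\ell\ge2(\hmin/h)^{1/2}$.
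\end{proof}

\section{A pair that is stable in both limits but not in between}
\label{s:example}

In this section $\Omega=(0,1)^2$, and both velocity and pressure are continuous
and piecewise linear.

\begin{theorem}[Loss of stability]
  \label{thm:example}
  Let $0<\varepsilon<1$. For any $0<\delta\le\ell\le H\le1$ there is a
  triangulation of the unit square with $h\simeq H$ and $\hmin\simeq\delta$
  on which the $\mathbb{P}_1$--$\mathbb{P}_1$ pair satisfies
  \begin{equation*}
    \beta_D\gtrsim1,\qquad\beta_S\gtrsim1,\qquad
    \beta(\ell)\lesssim\Big(\frac{\ell}{H}+\frac{\delta}{\ell}\Big)^{1-\varepsilon},
    \qquad\kappa(\ell)\simeq\beta(\ell)^{-2}.
  \end{equation*}
  The shape regularity and all constants depend only on $\varepsilon$. In
  particular, the choice $\ell^2=\delta H$ gives
  $\kappa(\ell)\gtrsim(h/\hmin)^{1-\varepsilon}$.
\end{theorem}

The meshes are refined geometrically towards a point. They carry an
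oscillating pressure that the velocities detect only in the coarsest and the
finest cells. Its amplitude grows towards the centre, but more slowly than
the inverse distance. Its $L^2$ norm is thus concentrated in the coarsest
cells and its $H^1$ norm in the finest, and so it is harmless in both limits.
Its sum norm is concentrated in the cells of size $\ell$, where it is not
detected.

\subsection{The meshes}

Identify $\mathbb{R}^2$ with $\mathbb{C}$ and let $\zeta:=e^{\ii\pi/4}$. Fix
$R\ge2$ and an even integer $M\ge10$. In the rest of this section constants
depend only on $R$ and $M$. Let $0\le j_0\le J$ be multiples of $M$ with $J>0$.
For $0\le j\le J$, \emph{ring} $j$ consists of the four points
\begin{equation*}
  z_{j,m}:=R^{-j}\zeta^m,\qquad m\in\mathbb{Z}/8\mathbb{Z},\quad
  m\equiv j+1\pmod 2.
\end{equation*}
They are the corners of a square $S_j$, and $S_{j+1}$ lies in the interior of
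$S_j$. We call $S_j\setminus S_{j+1}$ \emph{layer} $j$. The axis-parallel
square $S_0$ is triangulated as follows.
\begin{enumerate}
\item Cut each layer $j$, $0\le j<J$, into eight triangles by joining
  $z_{j,m}$ to $z_{j+1,m\pm1}$. Cut $S_J$ along one diagonal.
\item For $0<j<J$, the side of $S_j$ with endpoints $z_{j,m\pm1}$ is a
  diagonal of a convex quadrilateral whose other corners are $z_{j\pm1,m}$.
  To \emph{flip} ring $j$ is to replace each of its four sides by the other
  diagonal. Flip the rings in
  \begin{equation*}
    \mathcal{F}:=\{j\text{ odd}:\ j_0<j<J,\
    \operatorname{dist}(j,M\mathbb{Z})\ge5\}.
  \end{equation*}
\item Choose one triangle $K_*$ with a side on $\partial S_0$, and split it
  into three at its barycentre $p$.
\end{enumerate}
Only finitely many shapes of triangles occur, so these meshes are
shape-regular uniformly in $j_0$ and $J$.

Let $\chi_j=1$ if $j\in\mathcal{F}$ and $\chi_j=0$ otherwise. No two adjacent
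rings are flipped. Layer $j$ is called \emph{plain} if
$\chi_j=\chi_{j+1}=0$, and $n_j$ denotes the number of plain layers with index
less than $j$. All layers with $j<j_0$ are plain. From $j_0$ onwards, exactly
eight in every $M$ consecutive layers are plain. Finally, put
\begin{equation*}
  (\alpha_j,\gamma_j):=
  \begin{cases}
    (\sqrt2+R,\ \sqrt2+R^{-1})&\text{if layer $j$ is plain},\\
    (\sqrt2,\ \sqrt2)&\text{otherwise},
  \end{cases}
  \qquad
  \Lambda:=\frac{\sqrt2+R}{\sqrt2+R^{-1}}.
\end{equation*}
The construction rests on the elementary inequalities
\begin{equation}
  \label{eq:Lambda}
  1\le R/2<\Lambda<R.
\end{equation}

\subsection{The discrete gradient}

Let $q$ be continuous and piecewise linear on $S_0$. Denote by $x_j$ the mean
of its values on ring $j$, and let $y_j:=x_{j+1}-x_j$. Let $a$ be an interior
vertex with hat function $\phi_a$ and neighbours $a_1,\dots,a_n$ in
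counterclockwise cyclic order. The divergence theorem on the support of
$\phi_a$ gives
\begin{equation}
  \label{eq:rho}
  \rho_a(q):=\int\phi_a\nabla q
  =\frac13\int_{\operatorname{supp}\phi_a}\nabla q
  =-\frac{\ii}{6}\sum_{s=1}^nq(a_s)(a_{s+1}-a_{s-1}).
\end{equation}
We have $b(v,q)=\sum_av(a)\cdot\rho_a(q)$, and we call $q$ \emph{balanced} at
$a$ if $\rho_a(q)=0$.

Let $a=z_{j,m}\notin K_*$ with $1\le j<J$. Its neighbours, divided by $a$, are
\begin{equation}
  \label{eq:neighbours}
  [R^2],\quad R\zeta,\quad[\ii],\quad R^{-1}\zeta,\quad[R^{-2}],\quad
  R^{-1}\bar\zeta,\quad[-\ii],\quad R\bar\zeta.
\end{equation}
Here $R^2$ is present exactly when $\chi_{j-1}=1$, $R^{-2}$ exactly when
$\chi_{j+1}=1$, and $\pm\ii$ exactly when $\chi_j=0$. We record three cases of
\eqref{eq:rho}, using the abbreviations
$q_{\rm out}^\pm:=q(z_{j-1,m\pm1})$, $q^\pm:=q(z_{j,m\pm2})$ and
$q_{\rm in}^\pm:=q(z_{j+1,m\pm1})$.

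First, if $\chi_{j-1}=\chi_j=\chi_{j+1}=0$, taking real and imaginary parts
shows that balance at $a$ is equivalent to
\begin{subequations}
  \label{eq:plain}
  \begin{align}
    \label{eq:T}
    R(q_{\rm out}^+-q_{\rm out}^-)+(R-R^{-1})(q^+-q^-)
    -R^{-1}(q_{\rm in}^+-q_{\rm in}^-)&=0,\\
    \label{eq:N}
    (\sqrt2+R)(q_{\rm out}^++q_{\rm out}^-)-(R-R^{-1})(q^++q^-)
    -(\sqrt2+R^{-1})(q_{\rm in}^++q_{\rm in}^-)&=0.
  \end{align}
\end{subequations}
Second, if $\chi_j=1$, then $a$ has four neighbours, which form a trapezoid.
The sum in \eqref{eq:rho} is a combination of its two diagonals, and balance
is equivalent to
\begin{equation}
  \label{eq:flipped}
  q_{\rm out}^+=q_{\rm in}^-,\qquad q_{\rm out}^-=q_{\rm in}^+.
\end{equation}
Third, if $\chi_j=0$ and $q$ is constant on each ring that contains a
neighbour of $a$, then
\begin{equation}
  \label{eq:radial}
  \rho_a(q)=-\frac{\sqrt2}{6}\,a\,\Big((\sqrt2+R)y_{j-1}+(\sqrt2+R^{-1})y_j
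  +\chi_{j-1}Ry_{j-2}+\chi_{j+1}R^{-1}y_{j+1}\Big).
\end{equation}
If $q$ is constant on ring $J-1$ and on ring $J$, then $\nabla q=0$ in $S_J$,
and \eqref{eq:radial} holds for $j=J$ with only its first term.

For a pressure that is constant on each ring, \eqref{eq:flipped} says that
$y_j=-y_{j-1}$. Using this relation at adjacent flipped rings to eliminate the
last two terms of \eqref{eq:radial}, the balance equations at flipped and
unflipped rings alike become
\begin{equation}
  \label{eq:recurrence}
  \gamma_jy_j+\alpha_{j-1}y_{j-1}=0,\qquad1\le j<J.
\end{equation}
A solution is
\begin{equation}
  \label{eq:Y}
  Y_j:=(-1)^j\gamma_j^{-1}\Lambda^{n_j}.
\end{equation}

The next lemma shows that, up to constants, this is the only pressure that
is locally undetected, and that it is detected at both ends. For $0\le j<J$
let $W_j$ consist of the interior vertices on the rings $i$ with
$|i-j|\le2M$, together with $p$ if $j\le2M$. Set
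\begin{equation*}
  e_j:=R^j\sum_{a\in W_j}|\rho_a(q)|.
\end{equation*}

\begin{lemma}[Local estimates]
  \label{lem:local}
  For every continuous piecewise linear $q$ and $0\le j<J$:
  \begin{itemize}
  \item[\rm(a)] $|q(a)-x_i|\lesssim e_j$ for each vertex $a$ of ring
    $i\in\{j,j+1\}$;
  \item[\rm(b)] $|\gamma_jy_j+\alpha_{j-1}y_{j-1}|\lesssim e_j$ if $j\ge1$;
  \item[\rm(c)] $|y_0|+|q(p)-x_0|\lesssim e_0$ and
    $|y_{J-1}|\lesssim e_{J-1}$.
  \end{itemize}
\end{lemma}

\begin{proof}
  It suffices to show that each left side vanishes when the corresponding
  $e_j$ does. Indeed, a linear functional that vanishes on the common kernel of
  the $\rho_a$, $a\in W_j$, is a linear combination of their components. Up to
  similarity, only finitely many configurations of $W_j$ and its adjacent
  cells occur as $j,j_0,J$ vary. The factor $R^j$ removes the scaling, so the
  coefficients are uniformly bounded.

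  \textbf{Step 1.} Suppose that \eqref{eq:plain} holds on two consecutive
  rings $i$ and $i+1$. We claim that $q$ is constant on each of the rings
  $i-1,\dots,i+2$. The equations commute with rotation through $\pi/2$, so we
  may consider separately the Fourier components
  $q(z_{l,m})=\xi_l\zeta^{\mu m}$ with $\mu\in\{0,\pm1,2\}$.

  For $\mu=2$, equations \eqref{eq:N} and \eqref{eq:T} on ring $l$ give
  $\xi_l=0$ and $\xi_{l+1}=R^2\xi_{l-1}$. Taking $l=i,i+1$ shows that
  $\xi_{i-1},\dots,\xi_{i+2}$ vanish. For $\mu=\pm1$ they give
  \begin{equation*}
    \xi_{l+1}=\Lambda\xi_{l-1},\qquad
    R\xi_{l-1}+\sqrt2(R-R^{-1})\xi_l-R^{-1}\xi_{l+1}=0,
  \end{equation*}
  and hence $\xi_l=-\xi_{l-1}/(\sqrt2+R^{-1})$. Taking $l=i,i+1$ yields
  $\Lambda\xi_{i-1}=\xi_{i+1}=(\sqrt2+R^{-1})^{-2}\xi_{i-1}$. Since
  $\Lambda>1$, all four coefficients again vanish. This proves the claim.

  \textbf{Step 2.} Let $j_1$ be a multiple of $M$ with $0\le j_1<J$, and let
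  $q$ be balanced on the rings $j_1+2,\dots,j_1+M-1$. We claim that $q$ is
  constant on each of the rings $j_1+1,\dots,j_1+M$. The mesh of
  $S_1\setminus S_J$ is invariant under rotation through $\pi/2$, so
  $\tilde q(z):=q(\ii z)-q(z)$ is balanced on the same rings. The rings
  $j_1+1,\dots,j_1+4$ are not flipped, and $\tilde q$ vanishes on them by
  Step~1.

  Suppose that $\tilde q$ vanishes on the rings $j_1+1,\dots,i$, where
  $j_1+4\le i<j_1+M$. If ring $i+1$ is flipped, then \eqref{eq:flipped} shows
  that $\tilde q$ also vanishes on ring $i+2$. In every case, the only
  neighbours of $z_{i,m}$ at which $\tilde q$ may be nonzero are
  $z_{i+1,m\pm1}$. By \eqref{eq:neighbours}, their coefficients in the sum in
  \eqref{eq:rho} are $z_{i,m}c$ and $-z_{i,m}\bar c$, where $c$ is one of
  \begin{equation*}
    R^{-1}\bar\zeta-\ii,\qquad R^{-2}-\ii,\qquad R^{-1}\bar\zeta-R\zeta.
  \end{equation*}
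  Each of these numbers has nonzero real and imaginary parts, so $c$ and
  $\bar c$ are linearly independent over $\mathbb{R}$. Thus $\tilde q$ vanishes
  on ring $i+1$, and the claim follows by induction.

  \textbf{Step 3.} Let $e_j=0$. By Step~2, $q$ is constant on each ring $i$
  with $1\le i\le J$ and $|i-j|\le2$. If $j\le1$, then \eqref{eq:T}, at the
  three vertices of ring $1$ that are not in $K_*$, shows that $q$ is also
  constant on ring $0$. This proves (a), and the derivation of
  \eqref{eq:recurrence} proves (b).

  \textbf{Step 4.} Let $e_0=0$. As in Step~3, $q$ is constant on each of the
  rings $0,1,2$, and \eqref{eq:N} gives $y_1=-\Lambda y_0$. Balance at $p$
  means that $\int_{K_*}\nabla q=0$. This integral depends only on the values
  of $q$ on $\partial K_*$, so $q$ takes equal values at the three corners of
  $K_*$. Hence $y_0=y_1=0$. At the vertex of ring $1$ that lies in $K_*$, all
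  neighbours other than $p$ now carry the value $x_0$, and balance forces
  $q(p)=x_0$.

  Finally, if $e_{J-1}=0$, then \eqref{eq:radial} on ring $J$ gives
  $y_{J-1}=0$. This proves (c).
\end{proof}

\subsection{Stability in the two limits}

For a vertex $a$, let $h_a$ be the diameter of any cell containing it.

\begin{lemma}[Weighted estimates]
  \label{lem:weighted}
  For $\theta\in\{0,1\}$ and every continuous piecewise linear $q$ on $S_0$,
  \begin{equation}
    \label{eq:weighted}
    \sum_Kh_K^{2\theta}\|\nabla q\|_K^2\lesssim
    \sum_{a\text{ interior}}h_a^{2\theta-2}|\rho_a(q)|^2.
  \end{equation}
\end{lemma}

\begin{proof}
  In two dimensions $\|\nabla q\|_K$ is comparable to the oscillation of $q$
  on $K$. Apart from $p$, the vertices of a cell lie on at most three
  consecutive rings. By Lemma~\ref{lem:local}(a) and (c), the left side of
  \eqref{eq:weighted} is bounded by a multiple of
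  $\sum_jR^{-2\theta j}(y_j^2+e_j^2)$. The right side is comparable to
  $\sum_jR^{-2\theta j}e_j^2$. It remains to estimate $y_j$.

  Since $Y_j$ solves \eqref{eq:recurrence}, Lemma~\ref{lem:local}(b) gives
  \begin{equation*}
    \Big|\frac{y_j}{Y_j}-\frac{y_{j-1}}{Y_{j-1}}\Big|
    =\frac{|\gamma_jy_j+\alpha_{j-1}y_{j-1}|}{\Lambda^{n_j}}
    \lesssim\Lambda^{-n_j}e_j.
  \end{equation*}
  By Lemma~\ref{lem:local}(c) we may sum this estimate starting from either
  end. Starting from the centre, and using $n_i-n_j\ge8(i-j)/M-8$ for
  $i\ge j$, we find
  \begin{equation*}
    |y_j|\lesssim\sum_{i\ge j}\Lambda^{n_j-n_i}e_i
    \lesssim\sum_{i\ge j}\Lambda^{-8(i-j)/M}e_i.
  \end{equation*}
  Starting from the boundary, and using $n_j-n_i\le j-i$ for $i\le j$, we find
  \begin{equation*}
    R^{-j}|y_j|\lesssim\sum_{i\le j}(\Lambda/R)^{j-i}R^{-i}e_i.
  \end{equation*}
  Both kernels are summable by \eqref{eq:Lambda}. Young's convolution
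  inequality gives the case $\theta=0$ from the first bound and the case
  $\theta=1$ from the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:example}}

Tile the unit square by $N\times N$ scaled copies of the mesh of $S_0$, where
$N=\lceil1/H\rceil$. Each side of a tile is a single edge, so the mesh is
conforming. It has $h\simeq H$ and $\hmin\simeq HR^{-J}$.

\textbf{Step 1 (the two limits).} Inequality \eqref{eq:weighted} is invariant
under scaling. Summing it over the tiles shows that it holds on $\Omega$. Let
$E$ be its right side and set $v:=\sum_ah_a^{2\theta-2}\rho_a(q)\phi_a\in V_h$.
Then $b(v,q)=E$ and $\sum_Kh_K^{-2\theta}\|v\|_K^2\lesssim E$. For $\theta=0$
this gives $\beta_D\gtrsim1$. For $\theta=1$, an inverse inequality gives
\begin{equation*}
  \Big(\sum_Kh_K^2\|\nabla q\|_K^2\Big)^{1/2}\lesssim
  D:=\sup_{v\in V_h}\frac{b(v,q)}{\|\nabla v\|}.
\end{equation*}
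We finish with Verf\"urth's argument \cite{Verfurth}. Take $q$ with zero mean
and $u=-\mathcal{B}q$. By \eqref{eq:Ih} and \eqref{eq:bog},
$\|q\|^2=b(I_hu,q)+(u-I_hu,\nabla q)\lesssim D\|q\|$. Thus $\beta_S\gtrsim1$.

\textbf{Step 2 (an almost undetected pressure).} In one tile let $q^*$ be
constant on each ring, with $x_0=0$, $q^*(p)=0$ and $y_j=Y_j$. Extend $q^*$ by
zero to $\Omega$. By \eqref{eq:flipped}--\eqref{eq:Y}, it is balanced on the
rings $2,\dots,J-1$. It is also balanced at all vertices outside the tile.

At $p$ and at the interior vertices on rings $0$ and $1$ we have
$|\rho_a(q^*)|\lesssim H$, while $|v(a)|\lesssim H^{-1}\|v\|$ for $v\in V_h$.
On ring $J$, formula \eqref{eq:radial} shows that
$|\rho_a(q^*)|\lesssim\Lambda^{n_J}\hmin$ and that opposite vertices carry
opposite vectors $\rho_a(q^*)$. These vectors therefore act only on differences
of values of $v$ on ring $J$, which are bounded by a multiple of
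$\|\nabla v\|$. Hence
\begin{equation*}
  |b(v,q^*)|\lesssim\|v\|+\Lambda^{n_J}\hmin\|\nabla v\|
  \lesssim\big(1+\Lambda^{n_J}\hmin/\ell\big)\|v\|_{(\ell)}.
\end{equation*}
Suppose that $\ell\simeq HR^{-j}$ with $0\le j<J$, and let $K$ be a cell with
an edge joining rings $j$ and $j+1$. Then $h_K\simeq\ell$. For any splitting
$q^*=q_0+q_1$ in $Q_h$, an inverse inequality gives
\begin{equation*}
  \Lambda^{n_j}\lesssim\|\nabla q^*\|_K\lesssim\ell^{-1}|q_0|_0+|q_1|_1.
\end{equation*}
Thus $|q^*|_{(\ell)}\gtrsim\Lambda^{n_j}$, and
\begin{equation}
  \label{eq:upper}
  \beta(\ell)\lesssim\Lambda^{-n_j}+\Lambda^{n_J-n_j}R^{-(J-j)}.
\end{equation}

\textbf{Step 3 (the largest eigenvalue).} For the same $\ell$ and $j$, let $a$
be a vertex of ring $j+1$, let $q$ be the hat function of one of its
neighbours, and let $v=\phi_a\rho_a(q)/|\rho_a(q)|$. By \eqref{eq:rho},
$b(v,q)=|\rho_a(q)|\simeq\ell$. Moreover $\|v\|_{(\ell)}\simeq\ell$ and
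$|q|_{(\ell)}\le|q|_1\lesssim1$. Together with \eqref{eq:bounded}, this shows
that the largest eigenvalue of \eqref{eq:cc} is comparable to one. Hence
$\kappa(\ell)\simeq\beta(\ell)^{-2}$.

\textbf{Step 4 (choice of parameters).} Take $R=2^{1/\varepsilon}$ and let $M$
be the smallest even integer with $M\ge10/\varepsilon$. Then
\eqref{eq:Lambda} gives $\Lambda\ge R^{1-\varepsilon}$ and
$\Lambda^{8/M}\le R^\varepsilon$. Choose multiples $0\le j_0<J$ of $M$ with
$HR^{-j_0}\simeq\ell$ and $HR^{-J}\simeq\delta$. Since $n_{j_0}=j_0$ and
$n_J-n_{j_0}=8(J-j_0)/M$, estimate \eqref{eq:upper} with $j=j_0$ yields
\begin{equation*}
  \beta(\ell)\lesssim R^{-(1-\varepsilon)j_0}+R^{-(1-\varepsilon)(J-j_0)}
  \lesssim(\ell/H+\delta/\ell)^{1-\varepsilon}.
\end{equation*}
This completes the proof. \qed

\begin{remark}
  The flips and the large ratio $R$ serve only to approach the optimal
  exponent. With $R=2$ and no flips ($j_0=J$), we have $\Lambda=2^\sigma$ with
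  $\sigma=0.834\ldots$. Choosing $j$ in \eqref{eq:upper} to be the integer part
  of $(1-\sigma)J$ gives $\kappa(\ell)\gtrsim(h/\hmin)^{2\sigma(1-\sigma)}$,
  and $2\sigma(1-\sigma)>0.27$.
\end{remark}

\begin{remark}
  On these families, Darcy stability provides Fortin operators that are
  uniformly bounded in $L^2$, and Stokes stability provides Fortin operators
  that are uniformly bounded in $H_0^1$. By Corollary~\ref{cor:fortin}, no
  choice is uniformly bounded in both.
\end{remark}

\section{Preconditioning the HDG method on graded meshes}
\label{s:hdg}

By Theorem~\ref{thm:example}, the limiting estimates alone cannot decide
whether the results of \cite{HLR} extend to graded meshes. We show that they
do. The reason is that the HDG velocities control the pressure gradient cell
by cell, and hence with any weights. The tools in this section are standard.

\subsection{The method and its reduced preconditioner}

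Let $k\ge1$. A velocity $\bs v=(v,\bar v)$ consists of vector polynomials of
degree $k$ on the cells and on the faces, with $\bar v=0$ on $\partial\Omega$.
A pressure $\bs q=(q,\bar q)$ consists of polynomials of degree $k-1$ on the
cells and of degree $k$ on the faces. No continuity is imposed, and pressures
are taken modulo the constant pair $(1,1)$. With $n$ the outward normal, set
\begin{align*}
  b(\bs v,\bs q)&:=\sum_K\big((\nabla q,v)_K
    -\langle q-\bar q,v\cdot n\rangle_{\partial K}\big),
  \qquad\|\bs v\|_0:=\|v\|,\\
  \|\bs v\|_1^2&:=\sum_K\big(\|\nabla v\|_K^2
    +\eta h_K^{-1}\|v-\bar v\|_{\partial K}^2\big),\\
  |\bs q|_0^2&:=\min_{c\in\mathbb{R}}\sum_K\big(\|q-c\|_K^2
    +\eta^{-1}h_K\|\bar q-c\|_{\partial K}^2\big),\\
  |\bs q|_1^2&:=\sum_K|\bs q|_K^2,\qquad
  |\bs q|_K^2:=\|\nabla q\|_K^2+\eta h_K^{-1}\|q-\bar q\|_{\partial K}^2.
\end{align*}
Let $d_h$ be the symmetric bilinear form with
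$d_h(\bs v,\bs v)=\nu\|\bs v\|_1^2
-2\nu\sum_K\langle(\nabla v)n,v-\bar v\rangle_{\partial K}$. The penalty
$\eta$ is fixed and so large that $d_h(\bs v,\bs v)\simeq\nu\|\bs v\|_1^2$, and
constants may now depend on it. This equivalence and \eqref{eq:bounded} follow
from local trace inequalities \cite{RW}. The HDG method is given by the form
\begin{equation*}
  a_h((\bs u,\bs p),(\bs v,\bs q)):=\tau(u,v)+d_h(\bs u,\bs v)
  +b(\bs v,\bs p)+b(\bs u,\bs q).
\end{equation*}

Let $S_A$, $S_{P^u}$, $S_{P^s}$ and $S_{P^d}$ be the operators obtained by
eliminating the cell unknowns from $a_h$, $\tau A_0+\nu A_1$, $P^s$ and $P^d$,
respectively. The preconditioner of \cite{HLR} is
\begin{equation*}
  \bar P^{-1}=\operatorname{diag}\big(S_{P^u}^{-1},\
  \nu S_{P^s}^{-1}+\tau S_{P^d}^{-1}\big).
\end{equation*}

\subsection{Robustness without quasi-uniformity}

\begin{theorem}
  \label{thm:hdg}
  Let $\eta$ be fixed as above. On every shape-regular mesh of $\Omega$ the
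  HDG method satisfies $\beta(\ell)\gtrsim1$ for all $\ell>0$, and the
  condition number of $\bar P^{-1}S_A$ is bounded uniformly in $\nu,\tau>0$.
  The constants depend only on $\Omega$, $k$, $\eta$ and the shape regularity.
\end{theorem}

\begin{proof}
  Fix $\bs q$ and put $D:=\sup_{\bs v}b(\bs v,\bs q)/\|\bs v\|_{(\ell)}$,
  $w_K:=\min\{1,h_K/\ell\}$ and $\Theta^2:=\sum_Kw_K^2|\bs q|_K^2$.

  \textbf{Step 1.} Using the Brezzi--Douglas--Marini degrees of freedom
  \cite{BBF}, choose $v_K\in[\mathbb{P}_k(K)]^d$ with normal trace
  $-\eta h_K^{-1}(q-\bar q)$ and the same interior moments as $\nabla q$. Then
  $b((v_K,0),\bs q)=|\bs q|_K^2$ and $\|v_K\|_K\lesssim|\bs q|_K$. For
  $\bs v=(\sum_Kw_K^2v_K,0)$ we obtain $b(\bs v,\bs q)=\Theta^2$ and, by
  inverse inequalities, $\|\bs v\|_{(\ell)}\lesssim\Theta$. Hence
  $\Theta\lesssim D$.

  \textbf{Step 2.} For a continuous piecewise linear $r$, let $\iota r$
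  consist of its cellwise $L^2$ projection of degree $k-1$ and its trace on the
  faces. Then $b(\bs v,\iota r)=(\nabla r,v)$ and $|\iota r|_i\lesssim|r|_i$
  for $i=0,1$. Choose $r$ so that its value at each vertex is the mean of $q$
  on an adjacent cell. The usual averaging estimate reads
  \begin{equation*}
    h_K^{-2}\|q-r\|_K^2+h_K^{-1}\|\bar q-r\|_{\partial K}^2+\|\nabla r\|_K^2
    \lesssim\sum_{K'\subset\omega_K}|\bs q|_{K'}^2.
  \end{equation*}
  Measure the components of $\bs q-\iota r$ on cells and faces of diameter at
  most $\ell$ in $|\cdot|_0$, and the remaining ones in $|\cdot|_1$. This gives
  $|\bs q-\iota r|_{(\ell)}\lesssim\Theta$.

  By duality and Lemma~\ref{lem:continuous} for continuous piecewise linear
  pressures, there is a $u\in[H_0^1(\Omega)]^d$ with $\|u\|_{(\ell)}=1$ and
  $|r|_{(\ell)}\lesssim(\nabla r,u)$. Let $\bs v$ consist of $I_hu$ and its
  trace. By \eqref{eq:bounded} and \eqref{eq:Ih},
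  \begin{equation*}
    (\nabla r,u)=b(\bs v,\bs q)-b(\bs v,\bs q-\iota r)+(\nabla r,u-I_hu)
    \lesssim D+\Theta.
  \end{equation*}
  Thus $|\bs q|_{(\ell)}\lesssim|r|_{(\ell)}+\Theta\lesssim D$, that is,
  $\beta(\ell)\gtrsim1$. By Brezzi's theorem \cite{BBF}, $a_h$ is uniformly
  bounded and inf-sup stable in the norm
  $\|(\bs v,\bs q)\|_X^2:=\tau\|\bs v\|_{(\ell)}^2+\tau^{-1}|\bs q|_{(\ell)}^2$.

  \textbf{Step 3.} Eliminating cell unknowns from a positive form amounts to
  minimizing over them. This minimization commutes with the one that defines
  the sum norm. The norm induced by $\bar P$ is therefore
  $\|\bar x\|_{\bar P}=\min\|\bs x\|_X$, where the minimum is over all $\bs x$
  with face part $\bar x$.

  For cell unknowns $y=(v,q)$, with zero face part, put
  \begin{equation*}
    \|y\|_{\rm loc}^2:=\sum_K\big((\tau+\nu h_K^{-2})\|v\|_K^2
    +(\nu+\tau h_K^2)^{-1}\|q\|_K^2\big).
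  \end{equation*}
  The splitting used in Step~2 gives $\|y\|_X\lesssim\|y\|_{\rm loc}$. The
  divergence maps $[\mathbb{P}_k(K)]^d$ onto $\mathbb{P}_{k-1}(K)$ with a right
  inverse of $L^2$ norm $O(h_K)$. Brezzi's theorem on each cell thus shows that
  $a_h$, restricted to the cell unknowns, is uniformly inf-sup stable in
  $\|\cdot\|_{\rm loc}$.

  Given $\bar x$, let $\bs x$ be its extension of minimal norm, and let $y$
  solve $a_h(y,y')=a_h(\bs x,y')$ for all cell unknowns $y'$. Then
  $\|y\|_X\lesssim\|y\|_{\rm loc}\lesssim\|\bs x\|_X$. The extension
  $\mathcal{E}\bar x:=\bs x-y$ defined by the local solvers therefore
  satisfies $\|\mathcal{E}\bar x\|_X\simeq\|\bar x\|_{\bar P}$, which is the
  face-norm condition of \cite{HLR}. Since
  $\langle S_A\bar x,\bar y\rangle=a_h(\mathcal{E}\bar x,\bs y)$ for every
  $\bs y$ with face part $\bar y$, we conclude that
  \begin{equation*}
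    \sup_{\bar y}\frac{\langle S_A\bar x,\bar y\rangle}{\|\bar y\|_{\bar P}}
    =\sup_{\bs y}\frac{a_h(\mathcal{E}\bar x,\bs y)}{\|\bs y\|_X}
    \simeq\|\mathcal{E}\bar x\|_X\simeq\|\bar x\|_{\bar P}.
    \qedhere
  \end{equation*}
\end{proof}

\section{Conclusions}
\label{s:conclusions}

The obstruction to interpolation noted in \cite{HLR} does occur for finite
element spaces. For the pairs of Section~\ref{s:discrete}, stability in the
Stokes and Darcy limits bounds the Cahouet--Chabard condition number by
$Ch/\hmin$, and no smaller power is valid in general. Stability can be lost
only when $(\nu\Delta t)^{1/2}$ lies between the smallest and the largest cell
size. It is retained for all time steps exactly when one right inverse of the
discrete divergence is bounded in both limits.

Our example is two-dimensional and uses a pair whose stability depends on
the mesh. Its shape regularity and stability constants depend on
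$\varepsilon$, and we have not decided whether the exponent $1$ itself can be
attained. The HDG method of \cite{HLR} remains robust on all shape-regular
meshes. All results here are analytical, and no numerical experiments are
reported.

\end{document}
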